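# Greedy Multi-Swap $k$-Means++

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-swap $k$-means++ algorithm of Beretta, Cohen-Addad, Lattanzi and Parotsidis (NeurIPS 2023) repeatedly samples $p$ new centers and searches exhaustively for the best $p$ centers to discard. To avoid this exponential search, their main experiments use a variant, MSLS-G, that discards centers greedily and comes without a guarantee. We show that greedy removal moves the exponential dependence on $p$ from the time per step to the number of steps. After $2^{O(p\log p)}k\log\log k$ steps, MSLS-G has an approximation ratio bounded by a constant independent of $p$. Conversely, every constant ratio requires $2^{\Omega(p)}$ steps, even with $k$-means++ seeding. Hence MSLS-G is a polynomial-time constant-factor approximation for $p=O(\log k/\log\log k)$, and it is not one for $p=\omega(\log k)$. Already for some $p=k^{o(1)}$, it stays at the $\Theta(\log k)$ ratio of plain $k$-means++ for superpolynomially many steps.

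## 1 Introduction

Euclidean $k$-means is among the most widely used formulations of clustering. Given $n$ points $P\subseteq\mathbb R^d$, it asks for $k$ centers that minimize the sum of squared distances from each point to its closest center.

In practice one usually starts from $k$-means++ [AV07], which draws each center with probability proportional to its current cost and has expected ratio $\Theta(\log k)$. Lattanzi and Sohler [LS19] reduced this to a constant with $O(k\log\log k)$ further steps, each swapping one sampled point for one center. Choo et al. [CGPR20] showed that $O(k)$ steps suffice. Beretta et al. [BCLP23] bounded the single-swap ratio by $26.64$. By swapping $p$ centers at once, for a large constant $p$, they obtained ratio $10.48$ in time $\widetilde O(ndk^{2p})$.

The algorithm that [BCLP23] propose for practical use is different. It is called MSLS-G, and after adding $p$ samples it removes the currently cheapest center $p$ times. In their experiments it matches exhaustive search and improves on single swaps. Since a step now takes time nearly linear in $p$, large swaps become affordable. This raises a question: *does MSLS-G have a constant approximation ratio, and how large can $p$ be?*

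**Our Contributions.** We determine the exponential dependence on $p$ up to a logarithmic factor in the exponent.

- MSLS-G reaches an absolute constant ratio in $p^{O(p)}k\log\log k$ steps, which take time $p^{O(p)}\cdot\widetilde O(ndk)$ (Theorem 4). To our knowledge, this is the first analysis of MSLS-G for any $p\ge2$. The constant is very large, and we do not optimize it.
- For every constant $\alpha$, MSLS-G needs $2^{\Omega(p)}$ steps to reach ratio $\alpha$ (Theorem 14). The bound holds for the whole algorithm, including its seeding, and for every tie-breaking rule.
- Consequently, the largest swap size that gives a constant ratio in polynomial time is $\log k$, up to a factor $O(\log\log k)$. For $p\ge2^{c\sqrt{\log k}}$, with $c$ a large constant, the ratio can remain $\Omega(\log k)$ for $e^{\sqrt p}$ steps (Corollary 15). Thus large greedy swaps can be much worse than single swaps.

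**Additional Related Work.** Removing the cheapest center repeatedly is the *reverse greedy* algorithm. For metric $k$-median, Chrobak, Kenyon and Young [CKY06] proved an upper bound of $O(\log n)$ and a lower bound of $\Omega(\log n/\log\log n)$ on its ratio. Costa and Farokhnejad [CF25] analyze it from an arbitrary starting set, also for $k$-means, and keep its loss small by stopping at $2k$ centers. Hershkowitz and Kehne [HK18] study it for $k$-center.

These analyses do not give Theorem 4. When exactly $k$ centers must remain, they allow one step to lose more than the entire optimal cost. The samples of that step may gain only a $p/k$ fraction of the current cost, so we need a bound on the loss that shrinks along with the gain.

We use the reassignment argument of Arya et al. [AGK+04] and Kanungo et al. [KMN+04], and the cores of [BCLP23]. Our counting argument is in the spirit of witness trees [MT10]. The lower bound borrows two ideas: a tree that is removed level by level [CKY06], and the harmonic sum behind the lower bound for $k$-means++ [AV07].

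Huang et al. [HFH+23] analyze another sampled multi-swap algorithm, and Fritzke [Fri20] proposes a related add-and-remove heuristic. Much smaller ratios, such as $4+\varepsilon$, are achievable by other methods [BGH+26]. Our subject is the behavior of MSLS-G itself.

## 2 Preliminaries

**Notation.** The input $P$ is a multiset. For a set of centers $S$, let $S[x]$ be the center closest to $x$, with ties broken by a fixed order. Centers at the same location count as different centers. Let $\mathrm{cost}(X,S)=\sum_{x\in X}\|x-S[x]\|^2$. We write $\mathcal C$ for the current centers and $\mathcal O^*$ for $k$ optimal centers. Their costs on $P$ are $\mathrm{ALG}$ and $\mathrm{OPT}$. Set
$$a_x=\mathrm{cost}(x,\mathcal C),\qquad a_x^*=\mathrm{cost}(x,\mathcal O^*),\qquad w_x=a_x^*+\sqrt{a_xa_x^*},\qquad W=\sum_{x\in P}w_x .$$
By Cauchy–Schwarz, $W\le\mathrm{OPT}+\sqrt{\mathrm{ALG}\cdot\mathrm{OPT}}$. A *$D^2$-sample* equals $x$ with probability $a_x/\mathrm{ALG}$.

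The *removal cost* of $c\in S$ is $\mathrm{cost}(P,S\setminus\{c\})-\mathrm{cost}(P,S)$. It equals $\sum_x\max\{0,\mathrm{cost}(x,S\setminus\{c\})-\|x-c\|^2\}$, so it cannot decrease when other centers are removed. We use the following standard identity.

**Lemma 1.** If $X$ has mean $m$, then $\mathrm{cost}(X,\{y\})=\mathrm{cost}(X,\{m\})+|X|\,\|y-m\|^2$ for every $y$.

For $o\in\mathcal O^*$, let $P_o$ be its cluster, with current cost $\mathrm{ALG}_o$ and optimal cost $\mathrm{OPT}_o=|P_o|r_o^2$. We call $\mathrm{ALG}_o$ the *cost of $o$*, and write $\mathrm{ALG}_J=\sum_{o\in J}\mathrm{ALG}_o$. Let $R_o=\|o-\mathcal C[o]\|$. The *core* of $o$ consists of the points of $P_o$ within distance $2r_o$ of $o$. For a constant $\gamma\le1/100$ chosen later, $o$ is *ripe* if $\mathrm{OPT}_o<\gamma^2\mathrm{ALG}_o$.

**Lemma 2.** Let $o$ be ripe. Then $R_o>0$, $r_o\le2\gamma R_o$, and the core of $o$ has current cost at least $\mathrm{ALG}_o/2$. Every $q$ in the core satisfies $\mathrm{cost}(P_o,\{q\})\le\mathrm{ALG}_o/2$.

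*Proof.* Lemma 1 gives $\mathrm{ALG}_o\le|P_o|(R_o^2+r_o^2)$, which implies the first two claims. By Markov's inequality the core has at least $\frac34|P_o|$ points. Each costs at least $(1-4\gamma)^2R_o^2$, which gives the third claim. Finally, $\mathrm{cost}(P_o,\{q\})\le5\,\mathrm{OPT}_o$ by Lemma 1. ∎

A center $c\in S$ is *lonely* in $S$ if $S[o]\ne c$ for all $o\in\mathcal O^*$.

**Lemma 3.** If $c$ is lonely in $S$, its removal cost is at most $4\sum_{x:S[x]=c}\big(a_x^*+\sqrt{a_x^*\,\mathrm{cost}(x,S)}\big)$.

*Proof.* Let $S[x]=c$ and $o=\mathcal O^*[x]$. Reassign $x$ to $S[o]\neq c$. Its new distance is at most $\|x-o\|+\|o-c\|\le2\|x-o\|+\|x-c\|$. Square this and subtract $\|x-c\|^2$. ∎

## 3 Greedy Multi-Swap $k$-Means++

**The Algorithm.** MSLS-G [BCLP23] initializes $\mathcal C$ with $k$-means++. A step draws a sequence $Q$ of $p$ independent $D^2$-samples and sets $S=\mathcal C\cup Q$. It then removes from $S$ a center of minimum removal cost, $p$ times, updating the costs after each removal. If the resulting $k$ centers cost less than $\mathcal C$, they replace $\mathcal C$. We assume $p\ge2$ and $k\ge3$.

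**Theorem 4.** There is an absolute constant $\alpha_0$ such that, for every $p$, after $p^{O(p)}k\log\log k$ steps the expected cost of MSLS-G is at most $(\alpha_0+1)\mathrm{OPT}$. The running time is $p^{O(p)}\cdot\widetilde O(ndk)$.

**Corollary 5.** MSLS-G achieves a constant ratio in time $\widetilde O(ndk)$ if $p=O(1)$, and in polynomial time if $p=O(\log k/\log\log k)$.

### 3.1 Analysis of Greedy Multi-Swap $k$-Means++

Theorem 4 follows from a bound on the progress of one step.

**Lemma 6.** If $\mathrm{ALG}>\alpha_0\mathrm{OPT}$, a step decreases the cost by at least $\xi\cdot\mathrm{ALG}$ in expectation, where $\xi=p^{-O(p)}/k$.

*Proof of Theorem 4.* Let $\Psi$ equal the current cost if this exceeds $\alpha_0\mathrm{OPT}$, and $0$ otherwise. The cost never increases, so by Lemma 6 each step multiplies $\mathbb E\Psi$ by at most $1-\xi$. After seeding, the expected cost is at most $8(\ln k+2)\mathrm{OPT}$ [AV07]. Hence $\mathbb E\Psi\le\mathrm{OPT}$ after $O(\xi^{-1}\log\log k)$ steps.

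As in [BCLP23], each point stores its distances to the centers in a search tree. The two smallest entries of the trees determine all removal costs, so a step takes time $\widetilde O(ndp)$. ∎

It remains to prove Lemma 6. Sampling the core of a ripe cluster should make the old center of that cluster cheap to remove. However, greedy may first remove other centers, whose points then move to the old center and make it expensive. We show that such chain reactions are short when the sampled clusters form a sparse random set.

Fix $B=2^{23}$ and $\rho_0=1/(16B)$. We then choose the constants $\varepsilon$, $\gamma$ and $1/\alpha_0$, in this order, each sufficiently small in terms of the previous ones. In bounds on costs, $O(\cdot)$ hides constants independent of $\varepsilon,\gamma,\alpha_0$ and $p$. Note that $W\le2\,\mathrm{ALG}/\sqrt{\alpha_0}$.

**Samples from cores.** Let $J$ be a set of $s$ ripe centers, where $1\le s\le p$, and let $o^\dagger$ be its most expensive member. We call $Q$ a *$J$-sample* if it consists of one point from the core of each $o\in J$ and $p-s$ further points from the core of $o^\dagger$. Let $\chi=1$ if $s<p$, and $\chi=0$ otherwise.

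Let $\Delta(J)$ be the maximum total cost of the $p$ removals, over all $J$-samples and all ways of breaking ties. By Lemma 2,
$$\text{a step that draws a $J$-sample gains at least }\ \mathrm{ALG}_J/2-\Delta(J).\tag{1}$$
For each $J$, fix a run that attains $\Delta=\Delta(J)$. Let $e_x$ be the total increase in the cost of $x$ during its removals, so that $\sum_xe_x=\Delta$. The cost of $x$ never exceeds $a_x+e_x$. By Lemma 3, at any time of the run a lonely center $c$ has removal cost at most
$$4\sum_{x:S[x]=c}\big(w_x+\sqrt{a_x^*e_x}\big).\tag{2}$$

The samples in the core of $o^\dagger$ are called *copies*. A removal is *minor* if it removes a copy while another copy remains. Otherwise it is *major*.

For a set $S$ of the run, let $J(S)$ consist of the members of $J$ that still have a sample in $S$. By Lemma 2, $S[o]\notin\mathcal C$ for every $o\in J(S)$. The *surplus* of $S$ is
$$\sigma(S)=|S\cap\mathcal C|+|J(S)|-k.$$
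It starts at $s$ and drops by one exactly at the major removals.

Let $S^*$ be the set just before the last removal, and let $\lambda$ be the cost of that removal. Every removal of the run costs at most $\lambda$, and every center of $S^*$ has removal cost at least $\lambda$. Let $\nu$ be the number of copies in $S^*$ minus one, or $0$ if there are none. Since $|S^*|=k+1$, we have $\sigma(S^*)=1-\nu$. Therefore,
$$\text{if $N\ge 1$ major removals remain to be made from $S$, then }\ \sigma(S)\ge N-\nu.\tag{3}$$

**Lemma 7.** Both $\nu\lambda$ and the total cost of the minor removals are $O(\gamma\chi)(\mathrm{ALG}+\Delta)$.

*Proof.* Both vanish if $s=p$. Otherwise let $r=r_{o^\dagger}$, so any two copies are within distance $4r$. Suppose that at some time $x$ is served by a copy at distance $\delta$. Then $R_{o^\dagger}\le2r+\delta+\sqrt{a_x}$, and Lemma 2 gives $r\le3\gamma(\delta+\sqrt{a_x})$. Since $\delta^2\le a_x+e_x$,
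$$(\delta+4r)^2-\delta^2=O(\gamma)(a_x+e_x).$$
Apply this at the first minor removal that affects $x$. Some copy is still present just after the last minor removal, so the bound covers all minor removals together. Summing over $x$ bounds their total cost.

If $\nu\ge1$, the same sum bounds the total removal cost of the $\nu+1$ copies in $S^*$. This total is at least $\nu\lambda$. ∎

**Matching current and optimal centers.** Let $K\subseteq\mathcal C$ be a largest set such that every $c\in K$ equals $K[o]$ for some $o\in\mathcal O^*$. For each $c\in K$, choose one such $o$ as the *owner* of $c$. Owners are distinct. We call them *matched* and the other optimal centers *unmatched*. Let $u=\max\{1,k-|K|\}$. None of these objects depends on $J$.

**Lemma 8.** If $s\le\lceil u/2\rceil$, then $\Delta(J)=O(sW/u+\gamma\chi\,\mathrm{ALG})$.

*Proof.* The centers of $S^*\cap\mathcal C$ that are not lonely form a set with the property defining $K$, so there are at most $|K|$ of them. There are also at most $k-|J(S^*)|$ of them. Since $|S^*\cap\mathcal C|=k+1-\nu-|J(S^*)|$, the number of lonely centers is at least
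$$1-\nu+\max\{0,k-|K|-s\}\ge u/2-\nu .$$
Summing (2) over these centers gives $u\lambda/2\le\nu\lambda+4W+4\sqrt{\mathrm{OPT}\cdot\Delta}$. By (3) there are at most $s+\nu$ major removals. Using $s\le u$ and $\mathrm{OPT}\le W$, their cost is at most
$$(s+\nu)\lambda\le3\nu\lambda+\frac{8s}{u}\big(W+\sqrt{\mathrm{OPT}\cdot\Delta}\big)\le3\nu\lambda+\frac{40s}{u}W+\frac\Delta2 .$$
Add the minor removals, apply Lemma 7 and rearrange. ∎

**Chain reactions.** Lemma 8 suffices when $u$ is large. For the other case, suppose that all members of $J$ are matched, and let $L\subseteq K$ be the set of centers they own.

The *list* of a point is $K$ sorted by distance from that point. Take $t$ points, not necessarily distinct, as *roots*. Assign to every root and to every owner a prefix of its list, possibly empty. Let $U$ be the smallest set that contains the prefixes of the roots and, with each center, the prefix of its owner. Any set obtained in this way is *generated* by the roots.

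A union of generated sets is generated by all their roots together. To see this, give each owner the longest prefix it uses in a set that contains its center.

We call $J$ *clean* if there is no set $U$ with $1\le|U|\le4|U\cap L|$ that is generated by at most $|U\cap L|$ unmatched centers. Subsets of clean sets are clean.

Now let $S$ be a set of the run. Let $D=K\setminus S$, and let $L_S\subseteq L$ be the centers owned by $J(S)$. We need three more terms.

- The *$S$-prefix* of a point is its list up to and including the first entry outside $D$. If there is no such entry, it is the whole list.
- For each $c\in L_S\cap S$ that is not lonely, choose an optimal center $o$ with $S[o]=c$ as the *holder* of $c$. The $S$-prefix of $o$ ends at $c$.
- A center of $D\setminus L_S$ is *wasted* if its owner is not a holder. Let $\omega(S)$ be the number of wasted centers.

**Lemma 9.** (i) Give the roots and the holders their $S$-prefixes, and all other owners the empty prefix. If $t'$ of the roots are not holders, the generated set satisfies $|U|\le2|U\cap L|+\omega(S)+t'$.

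(ii) If $J$ is clean, then at least $\sigma(S)+\omega(S)/2$ centers of $L\cap S$ are lonely in $S$.

*Proof.* (i) Consider $c\in U\setminus L$. If $c\notin D$, then $c$ ends the prefix of a root that is not a holder. If $c\in D$, then either $c$ is wasted or its owner is a holder. In the latter case the held center lies in $U\cap L$, and different holders hold different centers.

(ii) No holder belongs to $J(S)$. So a matched holder owns a center outside $L_S$, which differs from the center it holds. The owned center is first in the holder's list, and hence lies in $D$. It follows that there are exactly $|D\setminus L_S|-\omega(S)$ matched holders.

Let $g$ be the number of unmatched holders. The number of lonely centers in $L_S\cap S$ is
$$|L_S|-|D\cap L_S|-\big(|D\setminus L_S|-\omega(S)\big)-g=|J(S)|-|D|+\omega(S)-g .$$
This is at least $\sigma(S)+\omega(S)-g$, because $|S\cap\mathcal C|\le k-|D|$.

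Suppose that $g>\omega(S)/2$, and apply (i) with the unmatched holders as roots. Then $|U\cap L|\ge g\ge1$ and $|U|\le4|U\cap L|$, so $J$ is not clean. Hence $g\le\omega(S)/2$. ∎

Thus wasted removals can lengthen a chain reaction, but they also leave more lonely centers. This lets us ignore some heavily used centers of $L$. Write $\omega=\omega(S^*)$. For $Z\subseteq L$, let $n_x(Z)$ be the number of centers of $L\setminus Z$ in the $S^*$-prefix of $x$. Define
$$\Phi(Z)=\sum_{x\in P:\,n_x(Z)\ge1}w_x4^{n_x(Z)},\qquad\Phi=\min_{Z\subseteq L,\ |Z|\le\omega/4}\Phi(Z).$$

**Lemma 10.** If $J$ is clean, then $\Delta(J)=O(\Phi+\gamma\chi\,\mathrm{ALG})$.

*Proof.* Let $Z$ attain the minimum, and write $n_x=n_x(Z)$. For $c\in L\setminus Z$, let $v_c$ be the sum of $4(w_x+\sqrt{a_x^*e_x})$ over the points $x$ whose $S^*$-prefix contains $c$. These include every point that $c$ serves before the last removal. By (2), whenever $c$ is lonely during that time, its removal cost is at most $v_c$.

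Fix $\tau\in(0,\lambda)$. Let $N_\tau$ count the major removals that cost more than $\tau$, and let $M_\tau$ count the centers $c\in L\setminus Z$ with $v_c>\tau$. Lemma 9(ii), applied to $S^*$, gives
$$M_\tau\ge1-\nu+\omega/2-|Z|\ge-\nu+\omega/4 .$$
If $N_\tau\ge1$, consider the set just before the first removal counted by $N_\tau$. All its removal costs exceed $\tau$, so Lemma 9(ii) and (3) give
$$M_\tau\ge N_\tau-\nu-\omega/4 .$$
Adding the two bounds yields $N_\tau\le2M_\tau+2\nu$, which also holds when $N_\tau=0$. Integrating over $\tau$ shows that the major removals cost at most $2\sum_cv_c+2\nu\lambda$. Moreover,
$$2\sum_cv_c=8\sum_xn_x\big(w_x+\sqrt{a_x^*e_x}\big)\le\sum_x\Big(8n_xw_x+32n_x^2a_x^*+\frac{e_x}2\Big)\le40\Phi+\frac\Delta2 .$$
Add the minor removals, apply Lemma 7 and rearrange. ∎

**Random sets of clusters.** In the next three lemmas, $J^+$ is a random set of matched ripe centers, and $L^+$ is the set of centers they own. We assume that, for some $\rho\le\rho_0$,
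$$\Pr[I\subseteq J^+]\le\rho^{|I|}\quad\text{for every }I\subseteq\mathcal O^*.\tag{4}$$
A *$\beta$-witness* for given roots is a generated set $U$ with $|U|\le7\beta$ and $|U\cap L^+|\ge\beta$.

**Lemma 11.** Any $t\ge1$ fixed roots have a $\beta$-witness with probability at most $(B\rho)^\beta$, for every integer $\beta\ge t$.

*Proof.* Explore a generated set of size $m$ using a queue that initially holds the roots. Pop a point, add the new entries of its prefix to the set, and push their owners. There are $t+m$ pops, and the set is determined by the number of new entries at each pop. These numbers sum to $m$, so there are at most $2^{t+2m}$ generated sets of size $m$. Each has at most $2^m$ subsets of size $\beta$. By (4), the probability is at most $\sum_{m\le7\beta}2^{t+3m}\rho^\beta\le(2^{23}\rho)^\beta$. ∎

**Lemma 12.** The set $J^+$ can be made clean by discarding $O(\rho u)$ members in expectation.

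*Proof.* While some $U$ violates cleanness for the remaining members, discard those that own a center of $U$. Suppose that $\beta\ge1$ members are discarded in total. The union of the sets used has size at most $4\beta$. So it is a $\beta$-witness for some multiset of $\beta$ unmatched centers, where we pad with roots whose prefix is empty. By Lemma 11, this has probability at most
$$\binom{u+\beta-1}{\beta}(B\rho)^\beta\le\big(eB\rho(1+u/\beta)\big)^\beta .$$
The base is always at most $2eB\rho u$. It is at most $1/2$ when $\beta\ge4eB\rho u$. The expectation is therefore at most $4eB\rho u+2eB\rho u\sum_{\beta\ge1}\beta2^{1-\beta}=12eB\rho u$. ∎

**Lemma 13.** Let $J\subseteq J^+$, with $|J|\le p$, be chosen in any way depending on $J^+$. Set $\Phi=0$ if $J=\emptyset$. Then $\mathbb E\Phi=O(\rho W)$.

*Proof.* We may assume $W>0$. For $t\ge1$, define
$$X_t=\sum_{x_1,\dots,x_t\in P}w_{x_1}\cdots w_{x_t}\sum_{\beta\ge t}4^\beta\,\mathbf 1[x_1,\dots,x_t\text{ have a $\beta$-witness}].$$
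Lemma 11 gives $\mathbb EX_t\le2(4B\rho W)^t$.

Fix an outcome with $\Phi>0$, and run the following auxiliary experiment from $Z=\emptyset$. While $|Z|\le\omega/4$, choose a point $x$ with $n_x(Z)\ge1$, with probability $w_x4^{n_x(Z)}/\Phi(Z)$. Then add to $Z$ the centers counted by $n_x(Z)$.

The experiment stops after choosing some $x_1,\dots,x_t$, with $|Z|\ge t$ and $|Z|>\omega/4$. Every denominator is at least $\Phi$, so this sequence has probability at most $4^{|Z|}w_{x_1}\cdots w_{x_t}/\Phi^t$.

Let $U$ be generated by these roots as in Lemma 9(i) for $S^*$, and let $\beta=|U\cap L|$. Then $\beta\ge|Z|$ and $|U|\le2\beta+\omega+t\le7\beta$. Thus $U$ is a $\beta$-witness. The probabilities of all sequences sum to one, so
$$1\le\sum_{t\ge1}X_t/\Phi^t .$$
Let $\varphi=8B\rho W$. If $\Phi\ge\varphi$, this inequality implies $\Phi\le\sum_t\varphi^{1-t}X_t$. Hence $\mathbb E\Phi\le\varphi+\sum_t\varphi^{1-t}\,\mathbb EX_t\le3\varphi$. ∎

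We now construct a random $J$ for which (1) is large on average, and compare its distribution with $D^2$-sampling.

*Proof of Lemma 6.* Suppose first that some ripe $o$ has cost at least $\varepsilon^2\mathrm{ALG}$. By Lemma 2, $Q$ is an $\{o\}$-sample with probability at least $(\varepsilon^2/2)^p$. By (1) and Lemma 8, the step then gains at least $\varepsilon^2\mathrm{ALG}/4$, and we are done. So assume that every ripe center has cost below $\varepsilon^2\mathrm{ALG}$.

Let $H$ consist of the $u$ most expensive ripe centers, or of all ripe centers if there are fewer. We define a family $F$ in two cases.

- *Case 1: $\mathrm{ALG}_H\ge\varepsilon\mathrm{ALG}$.* Let $F=H$.
- *Case 2: $\mathrm{ALG}_H<\varepsilon\mathrm{ALG}$.* Let $F$ be the matched ripe centers outside $H$. Each has cost at most $\varepsilon\mathrm{ALG}/u$. The unmatched ripe centers have total cost at most $\mathrm{ALG}_H$, and the centers that are not ripe have total cost at most $\mathrm{OPT}/\gamma^2\le\varepsilon\mathrm{ALG}$. Hence $\mathrm{ALG}_F\ge\mathrm{ALG}/2$.

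*Drawing $J^+$.* Choose $\mu$ to be a weighted median of the costs in $F$: the members of cost at least $\mu$, and those of cost at most $\mu$, each have total cost at least $\mathrm{ALG}_F/2$. Let $m_o=\min\{\mathrm{ALG}_o,\mu\}$ and $m=\sum_{o\in F}m_o$. Then $\varepsilon\mathrm{ALG}/2\le m\le|F|\mu$. Set
$$s=\min\Big\{p,\Big\lfloor\frac{\rho_0m}{4\mu}\Big\rfloor\Big\},\qquad\rho=\frac{4s\mu}{m}.$$
We have $s\ge1$ because $\mu<\varepsilon^2\mathrm{ALG}$. Also $4s/|F|\le\rho\le\rho_0$, and $\rho\ge\rho_0/2$ if $s<p$.

Distribute $F$ among $2s$ urns, always adding the next member to the urn of least total weight $\sum m_o$. Urn weights differ by at most $\mu\le m/(4s)$, so they all lie in $[m/(4s),m/s]$. Form $J^+$ by drawing one member from each urn independently, with probability proportional to $m_o$. Then
$$\Pr[I\subseteq J^+]\le\prod_{o\in I}\min\Big\{\rho,\ \frac{8p\,\mathrm{ALG}_o}{\varepsilon\,\mathrm{ALG}}\Big\}.\tag{5}$$
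Each member of cost at least $\mu$ is drawn with probability at least $\rho/4$. Hence $\mathbb E\,\mathrm{ALG}_{J^+}\ge\rho\,\mathrm{ALG}_F/8$.

*Choosing $J$.* With the convention $\Delta(\emptyset)=0$, we find $J\subseteq J^+$, of size $s$ or $0$, such that
$$\mathbb E\,\mathrm{ALG}_J\ge\varepsilon\rho\,\mathrm{ALG}/16,\qquad\mathbb E\,\Delta(J)=O(\rho W+\gamma\chi\,\mathrm{ALG}).\tag{6}$$
In Case 1, take the $s$ most expensive members of $J^+$. Here $s\le\rho u/4$, so Lemma 8 gives (6).

In Case 2, first make $J^+$ clean using Lemma 12, discarding $\beta$ members. If $\beta\le s$, let $J$ be the $s$ most expensive remaining members. Otherwise let $J=\emptyset$. Either way,
$$\mathrm{ALG}_J\ge\mathrm{ALG}_{J^+}/2-\beta\varepsilon\,\mathrm{ALG}/u .$$
So $\mathbb E\,\mathrm{ALG}_J\ge(1/32-O(\varepsilon))\rho\,\mathrm{ALG}$, which gives the first part of (6). Lemmas 10 and 13 give the second.

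*Returning to $D^2$-sampling.* Let $G(J)=\mathrm{ALG}_J/2-\Delta(J)-\gamma\chi\,\mathrm{ALG}$. We have $\chi\le2\rho/\rho_0$ and $\rho\ge4/k$. So (6) and the choice of $\gamma$ and $\alpha_0$ give
$$\mathbb E\,G(J)\ge\varepsilon\rho\,\mathrm{ALG}/64\ge\varepsilon\,\mathrm{ALG}/(16k).$$
Let $I$ be a possible value of $J$ with $G(I)>0$. If $s<p$, the most expensive member of $I$ has cost at least $2\gamma\,\mathrm{ALG}/p$. By Lemma 2 and (5),
$$\Pr[Q\text{ is an $I$-sample}]\ge\Big(\frac\gamma p\Big)^{p-s}\prod_{o\in I}\frac{\mathrm{ALG}_o}{2\,\mathrm{ALG}}\ge\Big(\frac{\varepsilon\gamma}{16p}\Big)^p\Pr[J=I].$$
These events are disjoint for different $I$, and a step never increases the cost. By (1), the expected gain is at least $(\varepsilon\gamma/(16p))^p\,\mathbb E\,G(J)$. ∎

## 4 An Exponential Lower Bound on the Number of Steps

The proof of Lemma 6 waits for an event that is exponentially unlikely in $p$. We now show that this wait is necessary.

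**Theorem 14.** There is an absolute constant $c$ with the following property. Let $\alpha\ge1$, $M=2^{c\sqrt\alpha}$ and $k\ge2^{c\alpha}$. There is an instance with $n,d\le kM$ on which, for all $p$ and $T$, MSLS-G finds an $\alpha$-approximation within $T$ steps with probability at most
$$\frac1{100}+TMe^{-p/M}.$$

**Corollary 15.** The following hold for sufficiently large $k$.

1. For every constant $\alpha$, reaching ratio $\alpha$ with probability $1/2$ requires $2^{\Omega(p)}$ steps. If $p=\omega(\log k)$, this is superpolynomial in the input size.
2. If $p\ge2^{4\sqrt{c\log_2k}}$, then on some instance the ratio is $\Omega(\log k)$ after $e^{\sqrt p}$ steps, with probability at least $0.98$.

For the second part, take $\alpha=(\log_2k)/c$, so that $M\le p^{1/4}$. The bound matches the $O(\log k)$ guarantee of the seeding alone.

**Limitations of greedy removal.** Put heavy points at $-1$ and $1$, and a light point at $0$. The best single center is $0$. Once both heavy points are centers, however, greedy removes $0$ first and ends with about twice the optimal cost. The larger $p$ is, the more reliably the samples set up such a trap.

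**Amplifying the trap.** The next lemma provides a small set on which greedy removal loses an arbitrarily large factor. We describe instances by weighted *locations*, and obtain multisets by clearing denominators. The proof is in the supplementary material.

**Lemma 16.** For every large enough $h$, there are a weighted Euclidean set $X$, an integer $k_0=2^{\Theta(h)}$ and a number $V>0$ such that:

1. Some $k_0$ centers have cost $O(V)$ on $X$.
2. Every nonempty set of at most $2k_0$ locations of $X$ has cost at least $V$.
3. If greedy removal starts from all locations of $X$, its cost is at least $h^2V/2$ once at most $2k_0$ remain.
4. The number of locations, the dimension, the total weight and the diameter are $2^{O(h)}$. The weights and $V$ are rationals with a common denominator $2^{O(h)}$. Distinct locations have squared distance at least $1/2$.

We add points that force $k$-means++ to start from a poor solution. The trap then prevents every step from repairing it.

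*Proof of Theorem 14.* Choose a large enough $h=O(\sqrt\alpha)$ so that $h^2V/2$ exceeds $\alpha$ times the cost in Lemma 16(1). Let $n_0$ be the number of locations of $X$. For large $c$, we have $k>n_0$ and $k\ge2k_0e^{4h^2}$.

Fix $x_0\in X$, and let $R$ be the diameter of $X$ rounded up. Add $k-k_0$ *satellites* at $x_0+R(3g_0+g_i)$, for $i=1,\dots,k-k_0$, where the $g_i$ are new orthonormal directions. Two satellites have squared distance $2R^2$, and each has squared distance at least $10R^2$ from $X$. Give each satellite weight $\Lambda/(2R^2)$, where $\Lambda=h^2V/(2k_0)$. After clearing denominators, $n,d\le k2^{O(h)}$.

One solution uses all satellites and the centers of Lemma 16(1). Hence a solution of cost at least $h^2V/2$ is not an $\alpha$-approximation. Call such a solution *poor*.

Any set of at least $k$ distinct locations meets both $X$ and the satellites, and each part is then served by its own centers. If a set $\mathcal C$ of exactly $k$ locations has $j$ of them in $X$, its cost is
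$$(j-k_0)\Lambda+\mathrm{cost}(X,\mathcal C\cap X)\le2^{O(h)}.\tag{7}$$
In particular, $\mathcal C$ is poor if $j\ge2k_0$.

*The seeding is poor.* Suppose that fewer than $2k_0$ centers have been drawn from $X$. Suppose also that exactly $i$ satellites are not yet centers, where $k_0\le i<k-k_0$. Then $X$ costs at least $V$ and the satellites cost $i\Lambda$. The next center falls in $X$ with probability at least
$$\frac{V}{V+i\Lambda}\ge\frac{k_0}{ih^2}.$$
Let $Y_i$ indicate that the first draw made at value $i$ falls in $X$. Also set $Y_i=1$ if this draw never occurs, or if $X$ already has $2k_0$ centers when it does. Taken in decreasing order of $i$, these variables dominate independent Bernoulli variables whose means sum to at least
$$\frac{k_0}{h^2}\ln\frac{k-k_0}{k_0}\ge4k_0 .$$
If the seeding ends with $j<2k_0$, fewer than $k_0$ satellites are left without a center. Then all these draws occur, and $\sum_iY_i<2k_0$. By a Chernoff bound, this has probability at most $e^{-k_0/2}\le1/100$.

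*Every step keeps the solution poor.* Repeated locations are the only centers with zero removal cost, so greedy removes them first. The current solution therefore always consists of $k$ distinct locations.

By (7) and Lemma 16(4), a $D^2$-sample hits any given location of $X\setminus\mathcal C$ with probability at least $2^{-O(h)}$. For large $c$, the set $\mathcal C\cup Q$ thus contains all of $X$, except with probability $Me^{-p/M}$.

When it does, the removals made inside $X$ form a greedy run on $X$ alone, because the two parts are served separately throughout. If at most $2k_0$ centers remain in $X$, the result is poor by Lemma 16(3). Otherwise it is poor by (7). So the solution stays poor whether or not the step is accepted. A union bound over the $T$ steps completes the proof. ∎

## Conclusion and Future Directions

MSLS-G has a constant approximation ratio for every swap size, but the number of steps it needs grows exponentially with that size. These bounds are asymptotic and do not conflict with the good performance reported in [BCLP23] for $p\le10$. A simple safeguard for large $p$ is to alternate greedy steps with single swaps. This retains the single-swap guarantee of [BCLP23], whose progress lemma holds from any current solution.

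We have not closed the gap between $2^{\Omega(p)}$ and $2^{O(p\log p)}$. An upper bound of $2^{O(p)}$ would place the polynomial-time threshold exactly at $p=\Theta(\log k)$. The obstacle is Lemma 7, which needs all spare samples to lie in one core. It is also open whether MSLS-G attains the ratio $10.48$ of exhaustive search for some constant $p$.

# Supplementary Material

## Proofs from Section 4

We prove Lemma 16. As in [CKY06], greedy removal climbs a tree one level at a time. There, the higher levels are protected from removal by their own weight. Here, each of the next $h-1$ levels is protected by points that prefer it to all remaining lower levels, in line with a suggestion at the end of [CKY06].

**The construction.** Let $b$ be a large constant, and let $h$ be large in terms of $b$. Take a complete $b$-ary tree with leaves at level $0$ and root at level $2h$. Embed it with mutually orthogonal edges, where an edge between levels $i-1$ and $i$ has squared length $\frac34(2i-1)$. Identify the nodes with their positions. If a leaf $z$ and a node $v$ of level $\ell$ have their lowest common ancestor at level $m$, then
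$$\|z-v\|^2=\tfrac34(2m^2-\ell^2).$$

Let $k_0=b^{2h}$ and $N=2k_0$. Introduce new orthonormal vectors $e_{y,t,a}$ for all *labels* $y\in[N]$, *periods* $t\in\{2,\dots,h\}$ and residues $a\in\mathbb Z_t$. Choose $\eta>0$ with $\sum_{t=2}^h(\eta/t)^2=1/4$, so that $\eta\in[1/2,1]$. Let $\zeta_t=t^2/\eta$. The set $X$ has two kinds of locations.

- *Hubs.* For each node $v$ of level $\ell\ge1$ and each label $y$, there is a hub at
$$v+\ell\sum_{t=2}^h\frac\eta t\,e_{y,t,\ell\bmod t}.$$
Its weight is $N^{-3}$ if $\ell\le h$, and $b^\ell h^{-3}$ if $\ell>h$.
- *Clients.* For each leaf $z$ and each triple $(y,t,a)$, there are $N^4$ clients of total weight $b^{-t}$, split equally. Each lies at
$$z+\zeta_t(e_{y,t,a}+f),$$
where $f$ is a new orthonormal direction private to that client.

Let $V=2k_0Nb^{-2}$, the total weight of the clients of period $2$.

A client and a hub of level $\ell$ *agree* if they have the same label and $\ell\equiv a\pmod t$. For a client $x$ of period $t$, define the *score* of a location $c$ as $\|x-c\|^2-2\zeta_t^2$. Every other client has nonnegative score. A hub of level $\ell$, with $m$ as above, has score
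$$\ell^2+\tfrac32(m^2-\ell^2)-2t\ell\cdot\mathbf 1[\text{they agree}].\tag{8}$$
The *own* hubs of a client are the agreeing hubs at ancestors of its leaf. They occur at every $t$-th level and have score $\ell^2-2t\ell$.

## Analysis

The main step is to determine the order of the removals.

**Lemma 17.** Greedy removal from all of $X$ first removes the clients, and then the hubs of levels $1,2,\dots,h$, in this order.

*Proof of Lemma 16.* For (1), use the $k_0$ leaves as centers. The clients cost at most $k_0N\sum_t2t\,b^{-t}\zeta_t^2=O(V)$. A hub of level $\ell$ has squared distance $\ell^2$ from any leaf below its node. So the hubs above level $h$ cost at most $k_0N\sum_{h<\ell\le2h}\ell^2h^{-3}=O(V)$. The remaining hubs have total weight at most $1/N$, and cost $o(1)$.

For (2), at most $N$ of the $2k_0N^5$ clients of period $2$ are centers. Each of the others pays at least $\zeta_2^2\ge16$ per unit of weight, because of its private direction.

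For (3), there are at least $N=2k_0$ hubs above level $h$. By Lemma 17, only such hubs are left once at most $2k_0$ locations remain. Every client is at squared distance at least $\frac34h^2$ from them.

For (4), two hubs at the same node have squared distance $\ell^2/2$, and hubs at different nodes have squared distance at least $3/4$. A client has squared distance at least $16$ from every other location. The remaining bounds follow directly from the construction. ∎

*Proof of Lemma 17.* Suppose that all hubs and at least one client are present. Every client has an own hub at some level $\ell\le t$, and this hub has negative score. So removed clients are served by hubs, and removing a client affects only that client. This costs at most $2\zeta_t^2b^{-t}N^{-4}=O(N^{-4})$. Removing a hub costs at least $N^{-3}/2$. Hence all clients are removed first.

Now let $1\le\ell\le h$. Suppose that the current centers are all hubs above level $\ell$, together with a nonempty set of hubs of level $\ell$. We show that the latter have removal cost below $2\ell b^{\ell-1}$, while the former have removal cost at least $2\ell b^{\ell-1}$. The lemma then follows by induction.

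*Hubs of level $\ell$.* Let $c$ be such a hub. The only hubs affected by its removal have level at most $h$. They have total weight at most $1/N$, and squared distances between hubs are $O(h^2)$. So they contribute $o(1)$ to its removal cost.

A client of period $t$ has an own hub at level $\ell+g\le2h$ for some $1\le g\le t$. Its score is
$$(\ell+g)^2-2t(\ell+g)\le\ell^2-g^2<\ell^2 .$$
By (8), $c$ therefore serves only clients that agree with it. Consider such a client, whose lowest common ancestor with $c$ is at level $\ell+i$. Removing $c$ increases its squared distance by at most
$$\ell^2-\big(\ell^2+\tfrac32(2\ell i+i^2)-2t\ell\big)\le\ell(2t-3i).$$
So only $i\le(2t-1)/3$ contributes. For given $t$ and $i$, these clients have total weight at most $b^{\ell+i-t}$.

Period $2$ thus contributes at most $4\ell b^{\ell-2}+\ell b^{\ell-1}$. Summing a geometric series over $i$, a period $t\ge3$ contributes at most $4t\ell\,b^{\ell-1}b^{(2-t)/3}$. The removal cost of $c$ is at most
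$$\ell b^{\ell-1}\Big(1+\frac4b+\sum_{t\ge3}4t\,b^{(2-t)/3}\Big)+o(1).$$
This is less than $2\ell b^{\ell-1}$ for large $b$ and $h$.

*Hubs of level $\ell'$ with $\ell<\ell'<\ell+h$.* Let $c$ be such a hub, and put $t=\ell'-\ell+1$. Then $2\le t\le\min\{h,\ell'\}$. The clients of period $t$ that have $c$ as an own hub have total weight $b^{\ell'-t}=b^{\ell-1}$. For each of them, $c$ has score $\ell'^2-2t\ell'$. Since $\ell'-t<\ell$, no agreeing hub below level $\ell'$ remains. Every other center falls into one of three cases.

- A hub that does not agree has score at least $\ell^2$. The gap is at least $2t\ell'-(t-1)(\ell+\ell')\ge2\ell'$.
- For another agreeing hub of level $\ell'$, the gap is at least $\frac32(2\ell'+1)$.
- For an agreeing hub of level $\ell''\ge\ell'+t$, the gap is at least $(\ell''-\ell')(\ell''+\ell'-2t)\ge t\ell'$.

Each gap is at least $2\ell$, so removing $c$ costs at least $2\ell b^{\ell-1}$.

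*Hubs of level $\ell'\ge\ell+h$.* Such a hub has weight at least $b^{\ell+h}h^{-3}$, and squared distance at least $1/2$ from all other locations. For large $h$, its removal cost therefore exceeds $2\ell b^{\ell-1}$. ∎
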